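# Upgrading a Single-Output Kalman Filter by Metamorphic MHE: Half of the Smoothing Gain Is the Best Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—Metamorphic moving horizon estimation (MHE) adds an optimization layer, with a tuning parameter $\lambda\in[0,1]$, to an estimator that is already in service. This paper asks how much accuracy the layer is certain to gain. We study the unconstrained scheme that estimates the initial state of the window, for observable plants with nondegenerate white noises and a stationary Kalman pre-estimator. The benchmark is the smoothing gain, i.e., the reduction in mean square error that the optimal linear smoother obtains from the same data. For every single-output plant, we construct an arrival cost weighting such that, for all sufficiently long horizons, the output error decreases strictly with $\lambda$ and more than half of this gain is recovered. A rescaled weighting brings the error below the geometric mean of the errors of the pre-estimator and the smoother. The fraction $1/2$ and the exponent $1/2$ are both best possible, already for first-order plants, whatever the weighting and the horizon. With several outputs and long horizons, one tenth of the gain in innovation-weighted output error is always recoverable. No positive fraction can be guaranteed for a fixed horizon, or for the error of the whole state vector.

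## I. Introduction

MHE estimates the state by fitting a model to a sliding window of measurements. Some formulations optimize over the initial state and the process noises [1], and others over the initial state alone [2]. In [3], [4], the latter type is equipped with an observer that propagates the candidate state through the window. Kong and Sukkarieh [5] used this structure to upgrade a classical estimator without discarding it. Their metamorphic MHE (MMHE) coincides with the pre-estimator at $\lambda=0$ and gives the window more weight as $\lambda$ grows. They show that a normalized error bound decreases with $\lambda$, leave open whether the bound itself can be reduced, and observe a gradual improvement in simulations.

The analyses in [2], [3], [5] bound the error from above, but do not compare it with that of the best estimator. Such comparisons exist for MHE that optimizes over the noises. In the unconstrained linear case it reproduces the Kalman filter [1], and its distance from the infinite-horizon optimum is bounded in [6]. To our knowledge, no such comparison is available for MMHE of the initial state.

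This paper asks how far the improvement sought in [5] can go when the estimator in service is a Kalman filter. Since MMHE estimates $x_k$ from the data up to time $k+N$, its natural competitor is the optimal smoother with lag $N$ [7]. The size of the gap between filtering and smoothing has been studied in [8], [9]. We determine what part of it MMHE can be guaranteed to close.

For the output error of single-output plants, with a designed weighting and a long enough horizon, the answer is exactly one half, on both the linear and the decibel scale (Theorems 1 and 3). On the linear scale, this half is reached by a strictly monotone improvement in $\lambda$. For any number of outputs, the answer on the linear scale lies between $1/10$ and $1/2$ (Theorem 2). For the state vector it is zero (Theorem 4). The loss is caused by the update of the prior estimate, and it disappears when that update and its weighting are changed (Proposition 2).

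**Notation:** $X^*$ is the conjugate transpose of $X$; $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_X^2=x^{\mathrm T}Xx$. For a function $f$ on the unit circle, $\langle f\rangle$ is its mean value and $\|f\|_2^2=\langle\|f\|_F^2\rangle$. The coordinate vectors are $\mathbf e_1,\mathbf e_2,\dots$

## II. Metamorphic MHE with a Kalman Pre-estimator

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+\nu_k,\tag{1}$$
with $x_k\in\mathbf R^n$ and $y_k\in\mathbf R^p$. Throughout, $(A,C)$ is observable, and $w_k,\nu_k$ are mutually uncorrelated, zero-mean white noises with covariances $Q>0$ and $R>0$. They need not be Gaussian. Known inputs are omitted because they cancel from all errors.

The pre-estimator is the stationary Kalman filter in the predictor form used in [5]:
$$\tilde x_{k+1}=A\tilde x_k+L\varepsilon_k,\qquad \varepsilon_k=y_k-C\tilde x_k .\tag{2}$$
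Here $L=APC^{\mathrm T}S^{-1}$, $S=CPC^{\mathrm T}+R$, and $A_L=A-LC$ is Schur stable. The matrix $P>0$ solves the Riccati equation, which we write as
$$P-A_LPA_L^{\mathrm T}=\Delta,\qquad \Delta=Q+LRL^{\mathrm T}.\tag{3}$$
We work in steady state. Then $\varepsilon_k$ is white with covariance $S$, and $x_k-\tilde x_k$ has covariance $P$ and is uncorrelated with $\varepsilon_j$ for $j<k$ [7]. The outputs are scaled so that $S=I$. For $p=1$, this only multiplies the weightings and the output errors by constants.

### A. The parameterized cost and the optimal smoother

At time $k+N$, the scheme of [5, Sec. III] takes as $\hat x_k$ the vector $\chi_0$ that minimizes
$$\bar\lambda\,\|\chi_0-\bar x_k\|^2_{\Pi_0^{-1}}+\lambda\sum_{i=0}^N\|y_{k+i}-C\chi_i\|^2,\tag{4}$$
where $\chi_{i+1}=A_L\chi_i+Ly_{k+i}$, $\bar\lambda=\lambda\mu+(1-\lambda)\bar\mu$, and $\mu,\bar\mu>0$. The prior is updated by
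$$\bar x_{k+1}=A_L\hat x_k+Ly_k .\tag{5}$$
In [5], $\Pi_0=I$. A general $\Pi_0>0$ gives the same scheme in the coordinates $\Pi_0^{-1/2}x$.

The minimizer depends on the tuning only through
$$\Pi=\beta\Pi_0,\qquad \beta=\lambda/\bar\lambda .$$
As $\lambda$ goes from $0$ to $1$, $\beta$ increases strictly from $0$ to $1/\mu$. Denote $d_k=\hat x_k-\tilde x_k$ and
$$G_N=\sum_{i=0}^N(A_L^{\mathrm T})^iC^{\mathrm T}CA_L^i,\qquad \rho_k=\sum_{i=0}^N(A_L^{\mathrm T})^iC^{\mathrm T}\varepsilon_{k+i}.\tag{6}$$

**Lemma 1.** *(i) The correction $d_k$ satisfies*
$$(I+\Pi G_N)d_k=A_Ld_{k-1}+\Pi\rho_k .\tag{7}$$
*(ii) The optimal linear smoother with lag $N$ is $\tilde x_k+P\rho_k$, and its error covariance is $P_N=P-PG_NP$.*

*(iii) If $F_N=(I+\Pi G_N)^{-1}A_L$ is Schur stable, the steady-state error covariance of MMHE is*
$$\Sigma=P_N+\operatorname{cov}(d_k-P\rho_k).\tag{8}$$

**Proof.** (i): Put $d=\chi_0-\tilde x_k$. By (2) and (5), $y_{k+i}-C\chi_i=\varepsilon_{k+i}-CA_L^id$ and $\bar x_k-\tilde x_k=A_Ld_{k-1}$. Setting the gradient of (4) to zero gives (7).

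(ii): This is the classical innovations formula [7]. For $i\ge0$, the covariance of $x_k-\tilde x_k$ with $\varepsilon_{k+i}$ is $P(A_L^{\mathrm T})^iC^{\mathrm T}$. Hence its projection on the span of $\{\varepsilon_j\}_{j\le k+N}$ is $P\rho_k$, and $\operatorname{cov}\rho_k=G_N$.

(iii): By (7), $d_k$ lies in the same span, so (8) follows from orthogonality. ∎

We call the estimator stable if $F_N$ is Schur stable. The recursion (7) also makes sense for singular $\Pi\ge0$ and for $N=\infty$, and we write $G=G_\infty$. The mean square output errors of the pre-estimator, the smoother and MMHE are
$$J^{\mathrm p}=\operatorname{tr}CPC^{\mathrm T},\qquad J_N^{\mathrm s}=\operatorname{tr}CP_NC^{\mathrm T},\qquad J_N(\Pi)=\operatorname{tr}C\Sigma C^{\mathrm T}.$$
The *smoothing gain* is $J^{\mathrm p}-J^{\mathrm s}_N>0$. Note that $J_N(0)=J^{\mathrm p}$ and $J_N^{\mathrm s}\ge J^{\mathrm s}_\infty$.

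### B. Performance ingredients for long horizons

For $|z|=1$, denote
$$\Gamma=(I-z^{-1}A_L)^{-1},\quad \ell=CPC^{\mathrm T},\quad u=C\Gamma PC^{\mathrm T},\quad h=u+u^*-\ell .$$
The function $u$ is analytic in $|z|\ge1$, and $\langle u\rangle=\langle h\rangle=u(\infty)=\ell=I-R$. Multiplying out the inverses and using (3) and $G-A_L^{\mathrm T}GA_L=C^{\mathrm T}C$ gives
$$\Gamma P+P\Gamma^*-P=\Gamma\Delta\Gamma^*,\qquad G\Gamma+\Gamma^*G-G=\Gamma^*C^{\mathrm T}C\Gamma .\tag{9}$$

**Lemma 2.** *(i) One has $h=C\Gamma\Delta\Gamma^*C^{\mathrm T}$, $\ \|u\|_2^2=J^{\mathrm p}-J^{\mathrm s}_\infty$, and $\|u\|\le2$ on the unit circle.*

*(ii) If $p=1$, the function $m=h-|u|^2$ is positive and $\langle m\rangle=J_\infty^{\mathrm s}$.*

**Proof.** (i): The first claim follows from (9), and the second from $\langle u^*u\rangle=CPGPC^{\mathrm T}$. Since $A_LPC^{\mathrm T}=L(I-\ell)=LR$, we have
$$I-u=[I-C(zI-A_L)^{-1}L]R .$$
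The bracket is the transfer function from $\nu$ to $\varepsilon$, and the one from $w$ to $\varepsilon$ is $z^{-1}C\Gamma$. As $\varepsilon$ has unit spectral density,
$$I=C\Gamma Q\Gamma^*C^{\mathrm T}+(I-u)R^{-1}(I-u)^* .\tag{10}$$
Together with $R\le I$, this gives $\|I-u\|\le1$.

(ii): By (10), $m=R-|1-u|^2=R\,C\Gamma Q\Gamma^*C^{\mathrm T}>0$. Its mean is $\ell-\|u\|_2^2=J^{\mathrm s}_\infty$. ∎

**Lemma 3.** *(i) $F_\infty$ is Schur stable for every $\Pi\ge0$. On any compact set of such $\Pi$, the matrix $F_N$ is Schur stable for all large $N$, and $J_N$ converges uniformly to $J_\infty$ together with its gradient.*

*(ii) Let $\Pi=DD^{\mathrm T}$, $g=C\Gamma D$ and $Z=D^{\mathrm T}G\Gamma D$. Then*
$$Z+Z^*=g^*g+\langle g^*g\rangle,\tag{11}$$
$$J_\infty(\Pi)=J^{\mathrm s}_\infty+\|\psi-u^*\|_2^2,\qquad \psi=g(I+Z)^{-1}g^* .\tag{12}$$

**Proof.** (i): By observability, $G>0$. In the inner product defined by $G$, the matrix $A_L$ is a contraction, and $(I+\Pi G)^{-1}$ is self-adjoint with eigenvalues in $(0,1]$. Suppose $F_\infty v=zv$ with $v\neq0$ and $|z|\ge1$. Then $(I+\Pi G)^{-1}$ preserves the norm of $A_Lv$, and therefore fixes it. This gives $A_Lv=zv$, which is impossible. Stability for large $N$ follows from compactness and $G_N\to G$.

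Let $r_N=\sum_{i=0}^N(A_L^{\mathrm T})^iC^{\mathrm T}z^i$. By Lemma 1,
$$J_N(\Pi)=J_N^{\mathrm s}+\big\|C[(\Gamma^{-1}+\Pi G_N)^{-1}\Pi-P]\,r_N\big\|_2^2 .$$
The inverse is uniformly bounded for large $N$, because $\Gamma^{-1}+\Pi G_N=(I+\Pi G_N)(I-z^{-1}F_N)$. Moreover, $r_N\to\Gamma^*C^{\mathrm T}$ uniformly on the circle. Hence the integrand and its derivatives in $\Pi$ converge uniformly.

(ii): Equation (11) follows from (9) and $\langle g^*g\rangle=D^{\mathrm T}GD$. In particular, $I+Z$ is invertible. Since $(\Gamma^{-1}+\Pi G)\Gamma D=D(I+Z)$, the last display with $N=\infty$ is (12). ∎

## III. Guaranteed Improvement on the Pre-estimator

### A. A weighting for single-output plants

Let $p=1$, so that $\ell=J^{\mathrm p}$. We choose $b\in\mathbf R^n$ such that
$$|C\Gamma b|^2=h\quad\text{on the unit circle}.\tag{13}$$
To see that $b$ exists, note from Lemma 2(i) that $|\det(zI-A_L)|^2h$ is a nonnegative cosine polynomial of degree at most $n-1$. By the Fejér–Riesz theorem, it is the squared modulus of a real polynomial of degree at most $n-1$. By observability, every such polynomial has the form $C\operatorname{adj}(zI-A_L)b$.

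**Proposition 1.** *Assume $p=1$. For $\beta\ge0$, denote $j(\beta)=J_\infty(\beta bb^{\mathrm T})$, $c=2+\beta\ell$ and $T=1+\beta c$. Then:*

*(i) one has*
$$j(\beta)\le\frac{J^{\mathrm p}}T+\frac{T}{c^2}J^{\mathrm s}_\infty;\tag{14}$$
*(ii) $j'(\beta)<0$ for all $\beta\in[0,1/2]$.*

**Proof.** Take $D=\sqrt\beta\,b$ in Lemma 3. By (11) and (13),
$$Z+\bar Z=\beta(h+\ell)=\beta(u+\bar u).$$
Both $Z$ and $\beta u$ are analytic in $|z|\geq 1$, including infinity, where they are real. Hence $Z=\beta u$.

Put $s=1+\beta u$. Since $\operatorname{Re}u=(h+\ell)/2>0$ on the circle, the minimum principle shows that $s$ has no zeros in $|z|\ge1$. We obtain
$$\psi=\frac{\beta h}s,\qquad \psi-\bar u=\frac{\beta m-\bar u}{s}.\tag{15}$$

(i): Expanding the squares and using $h=m+|u|^2$ gives
$$m|s|^2+|\beta m-\bar u|^2=h(1+\beta^2m).$$
Therefore, by (12) and Lemma 2(ii),
$$j(\beta)=\Big\langle\frac{h(1+\beta^2m)}{|s|^2}\Big\rangle .\tag{16}$$
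Next, from $h=u+\bar u-\ell$,
$$Th-(T-1)m=h+\beta c|u|^2=2(1+\beta\ell)\operatorname{Re}(u\bar s)-\ell|s|^2 .$$
The function $u/s$ is analytic in $|z|\ge1$, so its mean is its value at infinity, $\ell/(1+\beta\ell)$. Dividing by $|s|^2$ and averaging gives
$$T\Big\langle\frac h{|s|^2}\Big\rangle-(T-1)\Big\langle\frac m{|s|^2}\Big\rangle=\ell .\tag{17}$$
Insert (17) in (16), and use $\beta^2h=2\beta\operatorname{Re}s-(T-1)$. This yields
$$j(\beta)=\frac\ell T+\Big\langle m\,\frac{2\beta\operatorname{Re}s-\beta^2c^2/T}{|s|^2}\Big\rangle .$$
Completing the square gives the identity
$$j(\beta)=\frac\ell T+\frac T{c^2}\langle m\rangle-\frac1{Tc^2}\Big\langle m\,\Big|T-\frac{\beta c^2}s\Big|^2\Big\rangle .$$
Since $m>0$, (14) follows.

(ii): From (12), (15) and $\partial\psi/\partial\beta=h/s^2$,
$$j'(\beta)=2\Big\langle\frac h{|s|^4}\operatorname{Re}\big[(\beta m-u)\bar s\big]\Big\rangle .$$
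Let $x=\operatorname{Re}u>0$. Then $|u|^2\ge x^2$ and $m\le2x-x^2$, so
$$\begin{aligned}\operatorname{Re}\big[(\beta m-u)\bar s\big]&=\beta m(1+\beta x)-x-\beta|u|^2\\&\le(2\beta-1)x+2\beta(\beta-1)x^2-\beta^2x^3 .\end{aligned}$$
The right side is negative for every $\beta\in[0,1/2]$, and $h>0$. ∎

**Theorem 1.** *Assume $p=1$. There exist $\Pi_0>0$ and $N_0$, depending on $(A,C,Q,R)$, such that the following hold for all $N\ge N_0$:*

*(i) for $\mu=2$ and any $\bar\mu>0$, the estimator is stable for all $\lambda\in[0,1]$, its output error is strictly decreasing in $\lambda$, and at $\lambda=1$*
$$J_N<\tfrac12\big(J^{\mathrm p}+J_N^{\mathrm s}\big);$$
*(ii) for a suitable $\mu>0$, the estimator with $\lambda=1$ is stable and*
$$J_N<\sqrt{J^{\mathrm p}J_N^{\mathrm s}} .$$

**Proof.** For $\beta=1/2$, we have $T=2+\ell/4>2$ and $c^2=(2+\ell/2)^2>2T$. Hence (14) gives $j(1/2)<(J^{\mathrm p}+J^{\mathrm s}_\infty)/2$.

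As $\beta$ ranges over $[0,\infty)$, $T$ ranges over $[1,\infty)$. Choose $\beta_1>0$ with $T=2\sqrt{J^{\mathrm p}/J^{\mathrm s}_\infty}$. Since $c>2$, (14) gives
$$j(\beta_1)<\frac{J^{\mathrm p}}T+\frac T4J_\infty^{\mathrm s}=\sqrt{J^{\mathrm p}J_\infty^{\mathrm s}} .$$

These two inequalities are strict, and $j'$ is bounded away from zero on $[0,1/2]$. By Lemma 3(i), all three properties persist for the function $\beta\mapsto J_N(\beta\Pi_0)$ with $\Pi_0=bb^{\mathrm T}+\delta I$, when $\delta>0$ is small and $N$ is large. The same lemma gives stability. Since $J_N^{\mathrm s}\ge J^{\mathrm s}_\infty$, part (i) follows, and part (ii) holds with $\mu=1/\beta_1$. ∎

Thus, in a suitable basis of the state space, the scheme of [5] improves the output estimate gradually, as its authors intended. The basis is found by one scalar spectral factorization. Part (ii) says that more than half of the smoothing gain is also recovered when the gain is measured in decibels.

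### B. Plants with several outputs

The identity $Z=\beta u$ relies on $g^*g=gg^*$, which fails for matrices. A smaller fraction can still be guaranteed, independently of $n$ and $p$. Recall that the output errors are weighted by the inverse innovation covariance, through the scaling $S=I$.

**Theorem 2.** *Let $p\ge1$, $\Pi_0=Q+LRL^{\mathrm T}$, $\mu=10$ and $\lambda=1$. For all sufficiently large $N$, the estimator is stable and*
$$J^{\mathrm p}-J_N>\tfrac1{10}\big(J^{\mathrm p}-J_N^{\mathrm s}\big).$$

**Proof.** Let $\sigma=\|u\|_2^2$ and $D=\sqrt\beta\,\Delta^{1/2}$, so that $gg^*=\beta h$. Comparing Fourier coefficients gives
$$\langle\operatorname{tr}hu\rangle=\sigma,\qquad\|h\|_2^2=2\sigma-\|\ell\|_F^2<2\sigma .$$
By (11), $Z$ is the part of the Fourier series of $g^*g$ with nonpositive powers of $z$. Hence $\|Z\|_2\le\|g^*g\|_2=\beta\|h\|_2$. Also by (11), $\|(I+Z)^{-1}\|\le1$.

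Hölder's inequality for Schatten norms bounds $\|gXg^*\|_F$ and $\|g^*Xg\|_F$ by $\|X\|\,\|g^*g\|_F$, for $X$ of compatible size. With $\|u\|\le2$, it follows that
$$\|\psi\|_2\le\beta\|h\|_2,\qquad \big|\langle\operatorname{tr}g^*ug\,Z(I+Z)^{-1}\rangle\big|\le2\beta^2\|h\|_2^2 .$$
Since $\psi=\beta h-gZ(I+Z)^{-1}g^*$, equation (12) gives
$$J^{\mathrm p}-J_\infty=2\operatorname{Re}\langle\operatorname{tr}\psi u\rangle-\|\psi\|_2^2\ge2\beta\sigma-5\beta^2\|h\|_2^2 .$$
For $\beta=1/10$, the right side exceeds $\sigma/10$. Lemma 3(i) and $J^{\mathrm p}-J_N^{\mathrm s}\le\sigma$ complete the proof. ∎

## IV. Limits of the Improvement

The bounds of this section hold for every $\Pi\ge0$. They therefore cover all choices of $\lambda,\mu,\bar\mu$ and all matrix weightings of the arrival cost.

### A. Output error analysis

**Theorem 3.** *For every $\epsilon>0$ and every integer $N_1$, there is a stable first-order plant for which the following hold for all $\Pi\ge0$:*

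*(i) for every $N\geq 1$, $\ J^{\mathrm p}-J_N(\Pi)\le(\tfrac12+\epsilon)(J^{\mathrm p}-J_N^{\mathrm s})$;*

*(ii) for every $N\ge1$ and $\alpha\in(\tfrac12+\epsilon,1]$, $\ J_N(\Pi)>(J^{\mathrm p})^{1-\alpha}(J_N^{\mathrm s})^\alpha$;*

*(iii) for $1\le N\le N_1$, $\ J^{\mathrm p}-J_N(\Pi)\le\epsilon\,(J^{\mathrm p}-J_N^{\mathrm s})$.*

**Proof.** For $0<a<1$ and $0<\ell<1-a$, take
$$A=\frac a{1-\ell},\quad C=1,\quad R=1-\ell,\quad Q=\ell\Big(1-\frac{a^2}{1-\ell}\Big).\tag{18}$$
Then $A<1$, $Q>0$, $P=\ell$, $S=1$ and $A_L=a$. The smoothing gain is $\ell^2G_N$. Recursion (7) becomes
$$d_k=fd_{k-1}+\eta\rho_k,\qquad\eta=\frac\Pi{1+\Pi G_N},\qquad f=a(1-\eta G_N)\in(0,a].$$
By (6), the autocovariances $\gamma_i=\mathbb E\rho_k\rho_{k-i}$ satisfy $\gamma_0=G_N$ and $0\le\gamma_i\le a^iG_N$, and they vanish for $i>N$. Hence $\xi=G_N^{-1}\sum_{i\ge0}f^i\gamma_i$ satisfies
$$1\le\xi\le\min\{(1-af)^{-1},\,N+1\}.$$
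We have $\mathbb Ed_k\rho_k=\eta G_N\xi$. Squaring $d_k-\eta\rho_k=fd_{k-1}$ gives $(1-f^2)\mathbb Ed_k^2=\eta^2G_N(2\xi-1)$. By (8),
$$J^{\mathrm p}-J_N=G_N\Big[2\ell\eta\xi-\eta^2\frac{2\xi-1}{1-f^2}\Big].\tag{19}$$
The bracket is at most $\ell^2(1-f^2)\xi^2/(2\xi-1)$. The function $\xi^2/(2\xi-1)$ is increasing and at most $\xi$ for $\xi\ge1$. Therefore
$$\frac{J^{\mathrm p}-J_N}{J^{\mathrm p}-J_N^{\mathrm s}}\le\min\Big\{\frac{1-f^2}{1-a^2f^2},\ (N+1)(1-f^2)\Big\}.\tag{20}$$

Only tunings for which (19) is positive need to be considered. For these, $\eta<2\ell$, and so
$$a\Big(1-\frac{2\ell}{1-a^2}\Big)\le f\le a .$$
Thus $f\to a$ as $\ell\to0$, uniformly over $N$ and over these tunings. The two bounds in (20) then tend to $1/(1+a^2)$ and $(N+1)(1-a^2)$. Choosing first $a$ close to $1$ and then $\ell$ small proves (i) and (iii).

By (i), $J_N>(1-\alpha)J^{\mathrm p}+\alpha J_N^{\mathrm s}$. The inequality of arithmetic and geometric means then gives (ii). ∎

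Hence neither the fraction nor the exponent in Theorem 1 can be raised, and $N_0$ cannot be chosen independently of the plant.

The value one half has a simple interpretation. For small $\Pi$, the filter $\psi$ in (12) is close to $gg^*$, which treats past and future innovations symmetrically. The optimal correction $u^*$ uses no past innovations, because the pre-estimator has already extracted their information. With slow dynamics, about half of the energy of the correction therefore only adds noise. The equal worth of past and future data at low signal-to-noise ratio is known in continuous time [9].

### B. State error analysis

For the state vector, a correction that helps one component is carried by (5) into the others, where it may do much more harm.

**Theorem 4.** *For every $\epsilon>0$, there is a second-order single-output plant such that, for all $N\ge1$ and all $\Pi\ge0$, the estimator is stable and*
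$$\operatorname{tr}(P-\Sigma)\le\epsilon\operatorname{tr}(P-P_N).$$

**Proof.** For $0<\tau\le1/2$, let
$$A_L=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C=\mathbf e_1^{\mathrm T},\qquad P=\frac14\begin{bmatrix}1+2\tau^2&\tau\\\tau&\tau^2\end{bmatrix},$$
and put $R=1-P_{11}\ge5/8$, $L=\frac\tau{4R}\mathbf e_1$ and $A=A_L+LC$. Then $(A,C)$ is observable, $S=1$ and $APC^{\mathrm T}=L$. Equation (3) holds with
$$Q=\frac14\begin{bmatrix}1\\\tau\end{bmatrix}\begin{bmatrix}1&\tau\end{bmatrix}+\frac{\tau^2}4\Big(1-\frac1{4R}\Big)\mathbf e_1\mathbf e_1^{\mathrm T}>0 .$$
So $L$ is the Kalman gain. The plant of the theorem is this one, written in the coordinates $(t_1^{\mathrm T}x,\,t_2^{\mathrm T}x)$, where
$$t_1=\mathbf e_2,\qquad t_2=\tau^{-1/2}v,\qquad v=\mathbf e_1-\tau^{-1}\mathbf e_2 .$$
Since $\Pi$ is arbitrary, we may compute in the original coordinates and replace $\operatorname{tr}X$ by $\sum_jt_j^{\mathrm T}Xt_j$.

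For every $N\ge1$, we have $G_N=I$ and $\rho_k=\mathbf e_1\varepsilon_k+\mathbf e_2\varepsilon_{k+1}$. Denote $K=I-(I+\Pi)^{-1}$, so that $0\le K\le I$. The eigenvalues of $F_N=(I-K)A_L$ are $0$ and $-K_{21}$, and $|K_{21}|\le1/2$. So the estimator is stable. By (7), $d_k=\sum_{i\le1}D_i\varepsilon_{k+i}$, with
$$D_1=K\mathbf e_2,\quad D_0=K\mathbf e_1+K_{22}(I-K)\mathbf e_1,\quad D_{-1}=\delta\,(I-K)\mathbf e_1,$$
where $\delta=\mathbf e_2^{\mathrm T}D_0$.

Let $\alpha_{j,i}$ be the coefficient of $\varepsilon_{k+i}$ in $t_j^{\mathrm T}P\rho_k$. The nonzero coefficients are
$$\alpha_{1,0}=\tau/4,\qquad\alpha_{1,1}=\tau^2/4,\qquad\alpha_{2,0}=\tau^{3/2}/2 .$$
The gain of the smoother is $\sum\alpha_{j,i}^2\ge\tau^2/16$. By (8), the gain of MMHE is $\sum\omega_{j,i}$, where
$$\omega_{j,i}=2\alpha_{j,i}\,t_j^{\mathrm T}D_i-(t_j^{\mathrm T}D_i)^2\le\alpha_{j,i}^2 .$$
Put $\theta=v^{\mathrm T}K\mathbf e_1$.

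If $\theta>1/2$, then $v^{\mathrm T}D_0=(1-K_{22})\theta+K_{22}>1/2$. Hence $\omega_{2,0}\le\tau/2-1/(4\tau)\le-1/4$. The other terms sum to at most $(\tau^2+\tau^4)/16$, so the gain is negative.

If $\theta\le1/2$, then $t_2^{\mathrm T}D_{-1}=\tau^{-1/2}\delta(1-\theta)$ gives
$$\omega_{1,0}+\omega_{2,-1}\le\frac{\delta\tau}2-\frac{\delta^2}{4\tau}\le\frac{\tau^3}4 .$$
The other terms sum to at most $\tau^4/16+\tau^3/4$, so the gain is at most $\tau^3$.

In both cases the ratio of the two gains is at most $16\tau$, which is below $\epsilon$ for small $\tau$. ∎

A prior of the form (5) reuses measurements from overlapping windows. This effect is well known, and the smoothing update in [1] compensates for it. The following consequence of Lemma 1(ii) shows that the limits in Theorems 3 and 4 disappear once the reuse is avoided.

**Proposition 2.** *Replace (5) by $\bar x_k=\tilde x_k$, and replace the weighting $\bar\lambda\Pi_0^{-1}$ in (4) by $P^{-1}-\lambda G_N$. Then, for all $p$, $N$ and $\lambda\in[0,1]$,*
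$$\Sigma=P_N+(1-\lambda)^2PG_NP .$$

**Proof.** The weighting is positive semidefinite because $P_N\ge0$. Up to a constant, the cost equals $d^{\mathrm T}P^{-1}d-2\lambda d^{\mathrm T}\rho_k$, where $d=\chi_0-\tilde x_k$. Thus $d_k=\lambda P\rho_k$, and the orthogonal decomposition (8) gives the claim. ∎

## V. Illustrative Example

We illustrate the bounds with the plant (18), which is well defined whenever $q=\ell/(1-a^2)$ lies in $(0,1)$. Take $N=\infty$. Then $J^{\mathrm s}_\infty/J^{\mathrm p}=1-q$, and (19) holds with $\xi=1/(1-af)$.

Put $\Pi G=\kappa(1-a)$, and let $a\to1$ with $q$ and $\kappa$ fixed, which corresponds to fast sampling. Equation (19) gives
$$\frac{J_\infty}{J^{\mathrm p}}\to1-\frac{2\kappa}{2+\kappa}+\frac{\kappa^2}{q(1+\kappa)(2+\kappa)} .\tag{21}$$
The tuning of Theorem 1(i) at $\lambda=1$ corresponds to $\kappa=q$. Denote $t=\sqrt{1-q}$, which is the bound of Theorem 1(ii) divided by $J^{\mathrm p}$. For $q<3/4$, differentiation shows that (21) is smallest at $\kappa=2(1-t)/(2t-1)$, where it equals
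$$t-\frac{(1-t)^2}{1+t}.$$
So the geometric mean bound is missed only by a term of second order in $1-t$. Table I lists values of these formulas.

**Table I.** Output error divided by that of the pre-estimator

| $q$ | Smoother | Best $\kappa$ | Bound of Thm. 1(ii) | $\kappa=q$ | Bound of Thm. 1(i) |
|---|---|---|---|---|---|
| 0.10 | 0.9000 | 0.9473 | 0.9487 | 0.9481 | 0.9500 |
| 0.25 | 0.7500 | 0.8564 | 0.8660 | 0.8667 | 0.8750 |
| 0.50 | 0.5000 | 0.6569 | 0.7071 | 0.7333 | 0.7500 |

The last row describes a random walk observed in noise, for which $A=1$ and $q=1/(1+a)\to1/2$. The smoother halves the error, and the best $\kappa$ recovers $12-8\sqrt2\approx68.6\%$ of this gain.

## VI. Conclusion

We have determined how much unconstrained MMHE of the initial state can be guaranteed to improve on a stationary Kalman pre-estimator. For the output error of single-output plants, a designed weighting and a long horizon give a monotone improvement that exceeds half of the smoothing gain. A rescaled weighting also recovers more than half of the gain in decibels. No weighting or horizon can guarantee a larger fraction, and no positive fraction can be guaranteed for the state vector.

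Two questions remain open. The best fraction for an arbitrary number of outputs is only known to lie in $[1/10,1/2]$. Also, the plants that make the exponent $1/2$ sharp have a small smoothing gain, so other weightings may improve considerably on the geometric mean when the gain is large.
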